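\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dv}{div}

\title[Non-uniqueness in nonlinear heat conduction]{Uniqueness and non-uniqueness of bounded states for a class of nonlinear heat conduction models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Dirichlet problem for $u_t-\dv(a(u)\nabla u)+b(u)|\nabla u|^2=f$ with smooth $a>0$ and $b$. In dimension $d\ge3$, every control $f\in L^2$ has at most one bounded state if and only if either $b\equiv0$, or $a$ is constant and $b$ is nondecreasing and not equal to a nonzero constant on any interval. For all other coefficients, some arbitrarily small control produces a continuum of bounded strong solutions from zero initial data. We also classify the coefficients when the range of $u$ is prescribed. Uniqueness of bounded states holds for all coefficients exactly when $d\le2$ for controls in $L^2$, and exactly when $d\le4$ for controls in $H^1(0,T;L^2)$.
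\end{abstract}

\maketitle

\section{Introduction}

Let $T>0$, let $\Omega\subset\R^d$ be a bounded domain with smooth boundary, and put $Q:=(0,T)\times\Omega$ and $\Sigma:=(0,T)\times\partial\Omega$. We ask when the control $f$ determines the state $u$ in
\begin{equation}\label{model}
\begin{cases}
\PP(u):=u_t-\dv(a(u)\nabla u)+b(u)|\nabla u|^2=f,&\text{in }Q,\\
u=0,&\text{on }\Sigma,\\
u(0,\cdot)=u_0,&\text{in }\Omega.
\end{cases}
\end{equation}
The equation describes heat conduction in a material whose density depends on the temperature, with $f$ the heat supplied per unit mass. The choice $b=a'$ gives the non-divergence equation $u_t-a(u)\Delta u=f$.

Menezes and L\'imaco \cite{ML} studied the optimal control of \eqref{model} for $d=1$. They obtain a unique strong solution when $u_0\in H^2$ and $f\in H^1(0,T;L^2)$ are smaller than a threshold $\delta_0$. They also show that a tracking cost is strictly convex on their admissible set when the Tikhonov parameter exceeds a threshold $k_0$, using estimates in the $L^2(Q)$ norm of the control. They ask what becomes of $\delta_0$ and $k_0$ for $d\ge2$. We show that there is an obstruction to such extensions: small controls may fail to determine the state.

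Sufficient conditions for uniqueness under quadratic gradient growth have a long history. The closest to ours are the elliptic structure conditions of Barles and Murat \cite{BM}, whose device of testing with powers of the difference of two solutions we use. See \cite{AS} for the elliptic version of \eqref{model}, and \cite{ADJT} for data in $L^r$ with $r>d/2$. Parabolic results include \cite{CG}, for viscous Hamilton--Jacobi equations with $f\in L^r$, $r>d+2$, and \cite{AB}, for $b=0$, $f=0$ and bounded uniformly continuous data. Control problems with gradient terms in higher dimensions are treated in \cite{BHMN} under constraints on $\nabla u$.

On the negative side, the known multiple solutions of $u_t-\Delta u=\beta(u)|\nabla u|^2+f$ in \cite{ADP} arise from unbounded singularities, and the examples in \cite{CG} concern superquadratic Hamiltonians. The idea of deriving non-uniqueness from an instability in similarity variables is due to Jia and \v Sver\'ak \cite{JS}. That of choosing the unstable state first and reading off the force is due to Vishik \cite{V}, and was used by Albritton, Bru\'e and Colombo \cite{ABC}. Related constructions for scalar parabolic models, with unbounded initial data, appear in \cite{GHLL,LP}. We adopt this strategy. What is new here is the proof that an instability exists whenever $a$ is not constant and no $L^p$ contraction condition holds, and the resulting classification. We know of no earlier necessary and sufficient condition for uniqueness of bounded solutions of \eqref{model}.

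The standing assumptions are the following.
\begin{enumerate}
\item[(\textbf{A1})] $a,b\in C^\infty(\R)$ and $a>0$.
\item[(\textbf{A2})] $I\subset\R$ is a closed interval with nonempty interior and $0\in I$.
\end{enumerate}
The interval $I$ is the range allowed for the state, and may be $\R$. The classification involves two conditions.
\begin{enumerate}
\item[(\textbf{U1})] There is $m\in[0,\infty)$ such that $(ma'+2b)^2\le4m\,a\,b'$ on $I$.
\item[(\textbf{U2})] On $I$, $a$ is constant, $b$ is nondecreasing, and $b$ is not equal to a nonzero constant on any nondegenerate subinterval.
\end{enumerate}
For $m=0$, (\textbf{U1}) says that $b=0$ on $I$. Since $(ma'+2b)^2\ge8ma'b$, (\textbf{U1}) always implies $(b/a^2)'\ge0$ on $I$.

\begin{example}\label{ex}
(a) Take the model $a=a_0+a_1s^2$, $b=b_0s$ of \cite[Example 1]{ML}, with $a_0,a_1,b_0>0$, and put $R_*:=\sqrt{a_0/(3a_1)}$. Then (\textbf{U1}) holds on $[-R_*,R_*]$ with $m=b_0/a_1$, while $(b/a^2)'<0$ for $|s|>R_*$.

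(b) For $a=1+s^2$, $b=s^5$, both $b$ and $b/a^2$ are increasing. Nevertheless both conditions fail on every $I$, as one sees by letting $s\to0$.

(c) For $a=b=1$, that is, $u_t-\Delta u+|\nabla u|^2=f$, both conditions fail on every $I$.
\end{example}

Our main result (Theorems \ref{thm:unique} and \ref{thm:main}) holds in every dimension. If (\textbf{U1}) or (\textbf{U2}) holds, bounded solutions with values in $I$ are unique for all $f\in L^1(Q)$. Otherwise there is a control that belongs to $L^r(Q)$ for all $r<(d+2)/2$ and has a continuum of such solutions with $u_0=0$. For $d\ge3$ the control is arbitrarily small in $L^2(Q)$ and the solutions are strong. For $d\ge2$ the exponent $(d+2)/2$ is optimal (Theorem \ref{thm:critical}).

If $d\ge5$ and $(b/a^2)'<0$ somewhere in $I$, the control can be taken in $C^\infty([0,T];L^2(\Omega))$ (Theorem \ref{thm:slow}). Thus $\delta_0=0$ for Example \ref{ex}(a) when $d\ge5$. For the same model and $d\ge3$, no Tikhonov parameter makes the terminal tracking cost convex on an $L^2(Q)$ ball of smooth controls (Corollary \ref{cor:convex}). These results are consistent with \cite{ML}, where $d=1$ and the admissible controls are also bounded pointwise.

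Section \ref{sec:unique} contains the uniqueness theorems. Section \ref{sec:lin} constructs the linear instability, and Section \ref{sec:non} deduces non-uniqueness. Section \ref{sec:control} treats the control problem, and Section \ref{sec:concl} lists open questions. Three proofs are given in the appendices.

We assume $0\in\Omega$ and write $B_R$ for the ball of radius $R$ about $0$. We fix $\vartheta\in C^\infty(\R;[0,1])$ with $\vartheta=1$ on $(-\infty,1]$ and $\vartheta=0$ on $[2,\infty)$. The space $W^{2,1}_r(Q)$ consists of the $u$ with $u,u_t,\nabla u,D^2u\in L^r(Q)$. The constant $C$ may change from line to line.

\section{Uniqueness of the state}\label{sec:unique}

\begin{definition}[Bounded solution]
Given $f\in L^1(Q)$ and $u_0\in L^\infty(\Omega)$, a \emph{bounded solution} of \eqref{model} is a function
\[
u\in L^\infty(Q)\cap L^2(0,T;H^1_0(\Omega))\cap C([0,T];L^2(\Omega))
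\]
with $u(0)=u_0$ and $\PP(u)=f$ in distributions. It is \emph{strong} if also $u\in W^{2,1}_2(Q)$.
\end{definition}

\begin{remark}[Test functions and a change of unknown]
A bounded solution has $u_t\in L^2(0,T;H^{-1})+L^1(Q)$. The usual chain rule, obtained by mollifying in time, therefore allows the test functions $S(u)\varphi$, with $S$ locally Lipschitz and piecewise $C^1$, $\varphi$ smooth, and $S(u)\varphi=0$ on $\Sigma$. The same holds for the difference of two solutions. Put
\[
\rho(s):=\exp\Big(-\int_0^s\frac ba\Big),\qquad \beta(s):=\int_0^s\rho,\qquad \Phi(s):=\int_0^sa\rho .
\]
Since $a\rho'=-b\rho$, the choice $S=\rho$ gives
\begin{equation}\label{kirch}
\beta(u)_t-\Delta\Phi(u)=\rho(u)f .
\end{equation}
For classical solutions this also reads $\Phi(u)_t-a(u)\Delta\Phi(u)=\Phi'(u)f$.
\end{remark}

\begin{theorem}[Uniqueness under a structure condition]\label{thm:unique}
Assume (\textbf{U1}) or (\textbf{U2}). For every $f\in L^1(Q)$ and $u_0\in L^\infty(\Omega)$, problem \eqref{model} has at most one bounded solution with values in $I$. Under (\textbf{U1}), with $p:=m+1$, bounded solutions $u_1,u_2$ with values in $I$ and controls $f_1,f_2$ satisfy
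\begin{equation}\label{contr}
\|(u_1-u_2)(t)\|_{L^p}\le\|(u_1-u_2)(0)\|_{L^p}+\int_0^t\|f_1-f_2\|_{L^p}\,dt'.
\end{equation}
\end{theorem}

\begin{proof}
Let $w:=u_1-u_2$.

\emph{Step 1: condition} (\textbf{U1}). Test the difference of the equations with $S(w):=w\max(|w|,\eps)^{p-2}$. With $v:=u_2+\theta w\in I$, the spatial terms are the integral over $\theta\in(0,1)$ and $x\in\Omega$ of
\[
S'(w)\big(a(v)|\nabla w|^2+a'(v)w\nabla v\cdot\nabla w\big)+S(w)\big(2b(v)\nabla v\cdot\nabla w+b'(v)w|\nabla v|^2\big).
\]
Where $|w|>\eps$, this equals
\[
|w|^{p-2}\big(ma|\nabla w|^2+(ma'+2b)\,w\nabla v\cdot\nabla w+b'w^2|\nabla v|^2\big),
\]
which is nonnegative by (\textbf{U1}). Where $|w|\le\eps$, it is at least $-C\eps^{p-1}(|\nabla v||\nabla w|+\eps|\nabla v|^2)$. The integral of this bound over $\{|w|\le\eps\}$ tends to $0$ with $\eps$; for $p=1$ we use that $\nabla w=0$ a.e.\ on $\{w=0\}$. Hence
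\[
\|w(t)\|_{L^p}^p\le\|w(0)\|_{L^p}^p+p\int_0^t\|f_1-f_2\|_{L^p}\|w\|_{L^p}^{p-1}\,dt',
\]
and \eqref{contr} follows.

\emph{Step 2: condition} (\textbf{U2}). Let the two solutions have the same data and take values in a compact interval $I_0\subset I$. Fix $\eps>0$. We claim that there is $M>0$ such that
\begin{equation}\label{mono}
b(s_1)|\xi_1|^2-b(s_2)|\xi_2|^2\ge-M|\xi_1-\xi_2|^2
\end{equation}
for all $\xi_1,\xi_2\in\R^d$ and $s_1,s_2\in I_0$ with $s_1\ge s_2+\eps$. This is clear if $b(s_2)\le0\le b(s_1)$. Otherwise $s_1,s_2$ both lie in the closure of $I_0\cap\{b>0\}$, or both in that of $I_0\cap\{b<0\}$. On these compact intervals $b$ is strictly increasing, so $b(s_1)-b(s_2)$ has a positive lower bound. The left side of \eqref{mono} equals
\[
(b(s_1)-b(s_2))|\xi_2|^2+2b(s_1)\xi_2\cdot(\xi_1-\xi_2)+b(s_1)|\xi_1-\xi_2|^2,
\]
and Young's inequality proves the claim.

Now test with $S(w):=\exp(M(w-\eps)_+/a(0))-1$. Since $a(0)S'\ge MS$ on $\{w>\eps\}$, the spatial terms are nonnegative, and so $w\le\eps$. Let $\eps\to0$ and exchange $u_1$ and $u_2$.
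\end{proof}

No structure condition is needed if the control is integrable enough.

\begin{theorem}[Uniqueness for critical controls]\label{thm:critical}
Assume only (\textbf{A1}). Let $f\in L^r(Q)$ with $r=\max\{2,(d+2)/2\}$, or $f\in C([0,T];L^r(\Omega))$ with $r=\max\{2,d/2\}$. Then \eqref{model} has at most one bounded solution.
\end{theorem}

\begin{proof}
See Appendix \ref{app:critical}.
\end{proof}

\section{Instability of the linearized system}\label{sec:lin}

The linearization of $\PP$ at a smooth function $v$ is
\begin{equation}\label{lin}
\begin{aligned}
L_vy&:=y_t-\Delta(a(v)y)+2b(v)\nabla v\cdot\nabla y+b'(v)|\nabla v|^2y\\
&\phantom{:}=y_t-a(v)\Delta y+2(b-a')(v)\nabla v\cdot\nabla y+c_vy,
\end{aligned}
\end{equation}
where $c_v:=-a'(v)\Delta v+(b'-a'')(v)|\nabla v|^2$. In this section we assume one of the following:
\begin{enumerate}
\item[(\textbf{S})] $(b/a^2)'<0$ at some point of $I$;
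\item[(\textbf{P})] $a$ is not constant on $I$, and (\textbf{U1}) fails.
\end{enumerate}
They lead to a stationary and a time-periodic instability, respectively. The substitution $u\mapsto-u$ replaces $a(s),b(s),I$ by $a(-s),-b(-s),-I$ and preserves all our conditions. We may therefore assume that $\sup I>0$.

We begin with an ordinary differential equation. The argument is a one-dimensional instance of the alternative, familiar from the theory of dissipative systems \cite{W}, between a storage function and a cycle that produces energy.

\begin{lemma}[An amplifying cycle]\label{lem:cycle}
There are smooth functions $s,\xi,\eta$ on $\R$ with a common period $\tau$, such that $s$ takes values in the interior $I^\circ$ of $I$ and
\begin{equation}\label{cycle}
\eta'+a(s)\eta+a'(s)\xi=0,\qquad \overline G:=\frac1\tau\int_0^\tau G\,dt<0,
\end{equation}
where $G:=2b(s)\xi\eta+b'(s)\xi^2$. Under (\textbf{S}) they can be taken constant.
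\end{lemma}

\begin{proof}
Under (\textbf{S}), choose $s\in I^\circ$ with $(b/a^2)'(s)<0$, and put $\xi=1$, $\eta=-a'(s)/a(s)$. Then $G=a^2(b/a^2)'<0$.

Under (\textbf{P}), define on $I^\circ\times\R$
\[
P(s,\zeta):=a(s)+a'(s)\zeta,\qquad R(s,\zeta):=2b(s)\zeta+b'(s)\zeta^2,
\]
and let
\[
m_-:=\sup_{\{P>0\}}(-R/P),\qquad m_+:=\inf_{\{P<0\}}(-R/P).
\]
Taking $\zeta=0$ shows that $m_-\ge0$. Also $m_+<\infty$, because $a$ is not constant. Suppose that $m_-\le m_+$. Then $m_-P+R\ge0$ on the dense set $\{P\ne0\}$, hence everywhere. The discriminant in $\zeta$ then gives (\textbf{U1}) with $m=m_-$, a contradiction.

Thus $m_+<m_-$, and there are two points at which $(P,R)$ takes values satisfying
\[
P_1>0>P_2,\qquad R_1/P_1<R_2/P_2 .
\]
Let $(s(t),\zeta(t))$ stay at the first point for a time $1/P_1$, then at the second for a time $1/|P_2|$, and repeat. Put $\eta(t):=\exp(-\int_0^tP)$ and $\xi:=\zeta\eta$. Then $\eta$ is periodic, it solves the equation in \eqref{cycle}, and
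\[
\int_0^\tau G\,dt=\int_0^\tau R\eta^2\,dt=\frac{1-e^{-2}}2\Big(\frac{R_1}{P_1}-\frac{R_2}{P_2}\Big)<0 .
\]
Finally, replace the two jumps by smooth transitions of duration $h$ along the segment joining the two points. Change the time spent at the second point by $O(h)$, so that $P$ again has mean zero. The last integral changes by $O(h)$ and stays negative for small $h$.
\end{proof}

\begin{lemma}[A localized subsolution]\label{lem:sub}
There are $\mu\in(0,1]$, $V\in C^\infty(\R\times\R^d;I)$ and $Z\in C^2(\R\times\R^d)$ with the following properties. Both $V$ and $Z$ are periodic in $t$ and are supported in $\R\times B_1$. Moreover $\max V<\sup I$, $Z\ge0$, $Z(t,0)>0$ for all $t$, and
\begin{equation}\label{sub}
L_VZ+\mu|\nabla Z|+\mu Z\le0 .
\end{equation}
Under (\textbf{S}), $V$ and $Z$ can be taken independent of $t$.
\end{lemma}

\begin{proof}
Coefficients written without an argument are evaluated at $s(t)$. For $k>0$ and $\tau$-periodic $g$, the equation $\psi'+ka\psi=g$ has a unique $\tau$-periodic solution, which is constant if $s$ and $g$ are. All $O(\cdot)$ terms are uniform in $(t,x)$.

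\emph{Step 1: a spatially periodic subsolution.} For small $\eps>0$, let
\[
v:=s+\eps\xi\cos x_1,\qquad Y:=1+\eps\eta\cos x_1+\eps^2(Y_0(t)+Y_2(t)\cos2x_1).
\]
Expanding the first line of \eqref{lin} gives
\begin{align*}
L_vY={}&\eps(\eta'+a\eta+a'\xi)\cos x_1+\eps^2\big(Y_0'+\tfrac12G\big)\\
&+\eps^2\big(Y_2'+4aY_2+2a'\xi\eta+a''\xi^2-\tfrac12G\big)\cos2x_1+O(\eps^3).
\end{align*}
The first term vanishes by \eqref{cycle}. Choose the periodic $Y_2$ that makes the coefficient of $\cos2x_1$ vanish, and a periodic $Y_0$ with $Y_0'=(\overline G-G)/2$. Then
\begin{equation}\label{LY}
L_vY/Y=\tfrac12\overline G\eps^2+O(\eps^3).
\end{equation}

\emph{Step 2: a corrected coordinate.} For any $q$ we have $L_v(Yq)=qL_vY+Y\mathcal Mq$, where
\[
\mathcal Mq:=q_t-a(v)\Delta q+B\,\partial_1q,\qquad B:=2(b-a')(v)\partial_1v-2a(v)\frac{\partial_1Y}Y .
\]
Here $B=\eps B_1(t)\sin x_1+O(\eps^2)$, with $B_1:=2a\eta-2(b-a')\xi$. Let $\psi$ be the periodic solution of $\psi'+a\psi=-B_1$. Put $X_1:=x_1+\eps\psi\sin x_1$, and $X_i:=x_i$ for $i\ge2$. Then $\mathcal MX_i=O(\eps^2)$, the vectors $\nabla X_i$ are orthogonal, and $|\nabla X_i|=1+O(\eps)$.

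\emph{Step 3: localization.} Let $\chi(\theta):=\cos^3\theta$ for $|\theta|\le\pi/2$, and $\chi:=0$ elsewhere. Put $q:=\prod_i\chi(\eps^2X_i)$ and $Z:=Yq$. This is a $C^2$ function that vanishes with its derivatives on $\{q=0\}$. On $\{q>0\}$, set $\omega_i:=\eps^2\tan(\eps^2X_i)$. Then
\[
\frac{\mathcal Mq}q=\sum_i\Big(-3\omega_i\mathcal MX_i-a(v)|\nabla X_i|^2(6\omega_i^2-3\eps^4)\Big),\qquad\frac{|\nabla Z|}Z\le C(\eps+|\omega|).
\]
Together with \eqref{LY}, this gives, for some $c>0$ independent of $\eps$,
\[
\frac{L_vZ+\eps^2|\nabla Z|}Z\le\tfrac12\overline G\eps^2+C\eps^3+C\eps^2|\omega|-c|\omega|^2\le\tfrac12\overline G\eps^2+C\eps^3 .
\]
Fix $\eps$ so small that the right side is negative and $v$ takes values in $I^\circ$. Let $V$ be $v$ times a cutoff function of $x$ that equals $1$ near the support of $Z$. A parabolic rescaling puts both supports in $\R\times B_1$, and \eqref{sub} holds for some $\mu\in(0,1]$.
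\end{proof}

We will shrink this profile to a point as $t\to0$. The following notion records the estimates that survive.

\begin{definition}[Scales and adapted functions]
A \emph{scale} is a smooth increasing function $\ell:(0,T]\to(0,\infty)$ with $\ell(0^+)=0$ and $(\ell^2)'\le1/2$. A function $\bar u\in C^\infty((0,T]\times\overline\Omega)$ that vanishes near $\Sigma$ is \emph{adapted} to $\ell$ if
\[
|\partial_t^i\nabla^k\bar u|\le C_{ik}\,\ell^{-2i-k}\qquad\text{for all }i,k\ge0 .
\]
\end{definition}

\begin{lemma}[Estimates and passage to the limit]\label{lem:local}
Let $\bar u$ be adapted to $\ell$, and put $f:=\PP(\bar u)$.
\begin{enumerate}
\item[(a)] Let $D:=(t-\ell(t)^2,t]\times\{x'\in\overline\Omega:|x'-x|<\ell(t)\}$. Let $w$ vanish on $\Sigma$ and be a classical solution in $D$ either of $L_{\bar u}w=0$, or of $\PP(\bar u+w)=f$ with $|w|\le1$. Then
\[
|\partial_t^i\nabla^kw(t,x)|\le C_{ik}\,\ell(t)^{-2i-k}\sup_D|w| .
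\]
\item[(b)] Let $w^-\le w^+$ be smooth on $(0,T]\times\overline\Omega$, with $|w^\pm|\le1$, $w^-\le0\le w^+$ on $\Sigma$, and $\PP(\bar u+w^-)\le f\le\PP(\bar u+w^+)$. Let $t_n\downarrow0$, and let $g_n\in C^\infty(\overline\Omega)$ satisfy $w^-(t_n)\le g_n\le w^+(t_n)$ and
\begin{equation}\label{compat}
g_n=0,\qquad a(0)\Delta g_n=(b(0)-a'(0))|\nabla g_n|^2\qquad\text{on }\partial\Omega .
\end{equation}
Then $\PP(\bar u+w_n)=f$ has a classical solution on $[t_n,T]$ with $w_n(t_n)=g_n$ and $w_n=0$ on $\Sigma$, and $w^-\le w_n\le w^+$. A subsequence converges, with all derivatives, on compact subsets of $(0,T]\times\overline\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

Take $V,Z,\mu$ from Lemma \ref{lem:sub} and one of the two scales
\begin{equation}\label{scales}
\ell(t)=\tfrac12\sqrt{\mu t}\qquad\text{or}\qquad\ell(t)=\tfrac14\mu e^{-1/t}.
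\end{equation}
Both satisfy $(\ell^2)'\le\mu/4$. Fix $t_*<T/4$ with $\overline B_{2\sqrt{t_*}}\subset\Omega$, and define
\begin{equation}\label{back}
\sigma(t):=\int_{t_*}^t\ell^{-2},\qquad E(t):=e^{\mu\sigma(t)},\qquad\bar u(t,x):=\vartheta(t/t_*)\,V\big(\sigma(t),x/\ell(t)\big).
\end{equation}
Then $\sigma(0^+)=-\infty$. Since $|\ell^{(i)}|\le C_i\ell^{1-2i}$, the function $\bar u$ is adapted to $\ell$, with constants independent of $t_*$.

\begin{lemma}[A solution issuing from zero]\label{lem:y}
There is $y\in C^\infty((0,T]\times\overline\Omega)$ with $L_{\bar u}y=0$, $y=0$ on $\Sigma$, and $y>0$ in $(0,T]\times\Omega$, such that
\begin{equation}\label{ybound}
y+\ell|\nabla y|+\ell^2|D^2y|\le CE .
\end{equation}
\end{lemma}

\begin{proof}
For $t\le t_*$, in the variables $(\sigma,z)$ with $z=x/\ell$, we have
\begin{equation}\label{resc}
\ell^2L_{\bar u}=L_V-\ell\ell'\,z\cdot\nabla_z .
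\end{equation}
As $0\le\ell\ell'\le\mu$, inequality \eqref{sub} shows that $\underline y:=e^{\mu\sigma}Z(\sigma,z)$ is a subsolution for $t\le t_*$.

Define $t_n$ by $\sigma(t_n)=-n$, for $n\ge2$. Let $y_n\ge0$ solve $L_{\bar u}y_n=0$ on $(t_n,T]\times\Omega$, with $y_n=0$ on $\Sigma$ and $y_n(t_n)=k_n\underline y(t_n)$. Choose $k_n>0$ so that $y_n(t_*,0)=1$. Comparison gives $k_n\le1/Z(0,0)$. We show that $y_n\le CE$, with $C$ independent of $n$.

\emph{Step 1: short intervals.} Since $|c_{\bar u}|\le C\ell^{-2}$, the maximum principle gives
\begin{equation}\label{crude}
\|y_n(t')\|_{L^\infty}\le e^{C(\sigma(t')-\sigma(t))}\|y_n(t)\|_{L^\infty}\qquad(t'\ge t\ge t_n).
\end{equation}
This proves the bound for $-n\le\sigma\le-n+1$.

\emph{Step 2: the region $|z|\le1$.} Let $-n+1\le\sigma\le-1$, and let $M$ be the minimum of $y_n$ over $|z|\le1$ at the instant $\sigma+1$. At that instant $y_n\ge Me^{-\mu(\sigma+1)}\underline y/\max Z$. By comparison, this inequality persists up to $t_*$. Evaluating it at $(t_*,0)$ gives $M\le Ce^{\mu\sigma}$.

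On $(\sigma-1,\sigma+1]\times B_2$, the operator \eqref{resc} is uniformly parabolic and can be written in divergence form with uniformly bounded coefficients. The Harnack inequality \cite{ArS} therefore gives $y_n\le CM\le Ce^{\mu\sigma}$ for $|z|\le1$ at the instant $\sigma$.

\emph{Step 3: the remaining region.} Where $|x|>\ell(t)$ we have $\partial_ty_n=a(0)\Delta y_n$. Since $E$ is increasing, the maximum principle in this region gives $y_n\le CE$ for $\sigma\le-1$. Estimate \eqref{crude} extends the bound up to $T$.

By Lemma \ref{lem:local}(a), a subsequence converges to a solution $y\ge0$ satisfying \eqref{ybound} and $y(t_*,0)=1$. Forward uniqueness shows that $y(t)\not\equiv0$ for $t\le t_*$. The strong maximum principle then gives $y>0$.
\end{proof}

\section{Non-uniqueness of the state}\label{sec:non}

\begin{theorem}[Non-uniqueness]\label{thm:main}
Let $d\ge1$, and suppose that neither (\textbf{U1}) nor (\textbf{U2}) holds. Let $\delta>0$ and $1\le r_0<(d+2)/2$. There is $f\in C^\infty((0,T]\times\overline\Omega)$, vanishing for $t\ge T/2$, with $\|f\|_{L^{r_0}(Q)}<\delta$, for which \eqref{model} with $u_0=0$ has a continuum of bounded solutions with values in $I$. These solutions are smooth on $(0,T]\times\overline\Omega$ and satisfy
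\[
f\in L^r(Q),\qquad u\in W^{2,1}_r(Q)\qquad\text{for all }1\le r<\tfrac{d+2}2 .
\]
One of them vanishes identically at $t=T$, and the others do not.
\end{theorem}

\begin{proof}
If $a$ is not constant on $I$, then (\textbf{P}) holds. If $a$ is constant on $I$ and $b'<0$ somewhere in $I$, then (\textbf{S}) holds. In the only remaining case, $a$ is constant, $b$ is nondecreasing, and $b$ equals a nonzero constant on a subinterval. That case needs a different mechanism and is proved in Appendix \ref{app:plateau}.

Assume (\textbf{S}) or (\textbf{P}). Take $\bar u$ from \eqref{back} and $y$ from Lemma \ref{lem:y}, and put $f:=\PP(\bar u)$ and $L:=L_{\bar u}$. Steps 1 and 2 apply to both scales in \eqref{scales}.

\emph{Step 1: barriers.} Write $\PP(u)=u_t-a(u)\Delta u+(b-a')(u)|\nabla u|^2$. Taylor's formula and the bounds on $\bar u$ give, for $|w|\le1$,
\begin{equation}\label{rem}
|\PP(\bar u+w)-f-Lw|\le C\big(|w||\Delta w|+|\nabla w|^2+\ell^{-2}w^2\big).
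\end{equation}
Let $\psi:=(KE-y)y$. We have $E'=\mu\ell^{-2}E$ and $L(y^2)=-2a(\bar u)|\nabla y|^2-c_{\bar u}y^2$. Hence, for $K$ large,
\begin{equation}\label{Lpsi}
L\psi=K\mu\ell^{-2}Ey+2a(\bar u)|\nabla y|^2+c_{\bar u}y^2\ge\ell^{-2}Ey+2a(\bar u)|\nabla y|^2 .
\end{equation}
Fix $K$ so large that also $\psi\ge y^2$, and put $w^\pm:=\eps y\pm\eps^{3/2}\psi$. By \eqref{ybound} and the boundedness of $E$,
\[
|w^\pm|\le C\eps y,\qquad|\nabla w^\pm|\le C\eps|\nabla y|,\qquad|\Delta w^\pm|\le C\eps\ell^{-2}E .
\]
So for $w=w^\pm$ the right side of \eqref{rem} is at most $C\eps^2(\ell^{-2}Ey+|\nabla y|^2)$. Since $Lw^\pm=\pm\eps^{3/2}L\psi$, inequality \eqref{Lpsi} gives, for small $\eps$,
\[
\PP(\bar u+w^-)\le f\le\PP(\bar u+w^+).
\]

\emph{Step 2: a continuum of solutions.} Take any $t_n\downarrow0$ and put
\[
g_n:=\eps y(t_n)+\frac{b(0)-a'(0)}{2a(0)}\,\eps^2y(t_n)^2 .
\]
On $\Sigma$ we have $y=\Delta y=0$, so \eqref{compat} holds. For small $\eps$, $g_n$ lies between the barriers. Lemma \ref{lem:local} gives a solution $u_\eps=\bar u+w_\eps$ of $\PP(u_\eps)=f$ on $(0,T]\times\overline\Omega$, zero on $\Sigma$, with
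\begin{equation}\label{weps}
|w_\eps-\eps y|\le K\eps^{3/2}Ey,\qquad|\partial_t^i\nabla^kw_\eps|\le C_{ik}\,\eps\,\ell^{-2i-k}E .
\end{equation}
Thus $w_\eps/y\to\eps$ as $t\to0$, and the solutions are pairwise distinct. For small $\eps$ we have $\eps y/2\le w_\eps\le2\eps y$. Since $\max V<\sup I$, $u_\eps$ takes values in $I$. Also $\bar u(T)=0$ and $u_\eps(T)>0$ in $\Omega$.

\emph{Step 3: integrability.} Now use the first scale in \eqref{scales}, for which $E=(t/t_*)^4$. By \eqref{weps}, $w_\eps(t)\to0$ uniformly, and $\partial_tw_\eps$, $\nabla w_\eps$, $D^2w_\eps$ are bounded. Moreover
\[
|f|+|\bar u_t|+|D^2\bar u|+|\nabla\bar u|^2\le Ct^{-1}\mathbf 1_{\{t\le2t_*,\ |x|^2\le t\}},
\]
with $C$ independent of $t_*$. The $r$-th power of the right side has integral $C\int_0^{2t_*}t^{d/2-r}dt$. For $r<(d+2)/2$ this is finite and tends to $0$ with $t_*$. Finally, $\bar u(t)\to0$ in $L^2(\Omega)$ as $t\to0$. So $\bar u$ and the $u_\eps$ are bounded solutions with $u_0=0$.
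\end{proof}

Under (\textbf{S}), regularity of the control in time does not restore uniqueness.

\begin{theorem}[Controls that are smooth in time]\label{thm:slow}
Assume (\textbf{S}), and let $1\le r<d/2$, $N\in\mathbb N$ and $\delta>0$. There is $f\in C^\infty([0,T];L^r(\Omega))$ with $\|f\|_{C^N([0,T];L^r)}<\delta$ for which \eqref{model} with $u_0=0$ has a continuum of bounded solutions with values in $I$. They belong to $C^\infty([0,T];W^{2,r}\cap W^{1,r}_0)$ and have norm less than $\delta$ in $C^N([0,T];W^{2,r})$.
\end{theorem}

\begin{proof}
Take $V$ independent of time and the second scale in \eqref{scales}. Then $\bar u=\vartheta(t/t_*)V(x/\ell)$, and $|\partial_t^i\nabla^k\bar u|\le C_{ik}t^{-2i}\ell^{-k}$ with constants independent of $t_*$. Since $\bar u(t)$ is supported in $B_{\ell(t)}$,
\[
\|\partial_t^if(t)\|_{L^r}+\|\partial_t^i\bar u(t)\|_{W^{2,r}}\le C_i\,t^{-2i}\ell(t)^{d/r-2}\,\mathbf 1_{\{t\le2t_*\}} .
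\]
As $d/r>2$, the right side tends to $0$ as $t\to0$, and its supremum tends to $0$ with $t_*$.

Next, $(\log E)'/(\log\ell)'=\mu/(\ell\ell')\to\infty$ as $t\to0$, so $E$ vanishes faster than every power of $\ell$. By \eqref{weps}, the functions $w_\eps$ of Step 2 above are smooth on $\overline Q$ and vanish at $t=0$. Each of their derivatives is $O(\eps)$. Choose $t_*$ small, and then $\eps$ small.
\end{proof}

\begin{remark}[The space $H^1(0,T;L^2)$]\label{rem:seven}
For $d\ge5$ we may take $r=2$ in Theorem \ref{thm:slow}. The solutions then lie in the state space
\[
W:=\{u\in L^2(0,T;H^2\cap H^1_0):u_t\in L^2(0,T;H^1_0)\}
\]
of \cite{ML}. For $d\ge7$, the controls of Theorem \ref{thm:main} are also small in $H^1(0,T;L^2)$. Indeed, they satisfy $|f_t|\le C\ell^{-4}\le Ct^{-2}(1+|\log t|)^4$ and are supported in $\{t\le2t_*,\ |x|^2\le2t\}$.
\end{remark}

\section{Consequences for the control problem}\label{sec:control}

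We say that a space of controls \emph{determines the state} if, for each $f$ in it, problem \eqref{model} with $u_0=0$ has at most one bounded solution.

\begin{corollary}[Classification]\label{cor:class}
Assume (\textbf{A1}).
\begin{enumerate}
\item[(a)] For $d\ge3$, $L^2(Q)$ determines the state if and only if $b\equiv0$ or (\textbf{U2}) holds with $I=\R$. In particular, for $u_t-a(u)\Delta u=f$ it does so only when $a$ is constant.
\item[(b)] $L^2(Q)$ determines the state for all $a,b$ if and only if $d\le2$. The space $H^1(0,T;L^2(\Omega))$ does so if and only if $d\le4$.
\item[(c)] In Example \ref{ex}(a), solutions with $u_0=0$ and $|u|\le R$ are unique for all controls if and only if $R\le R_*$. This holds for controls in $L^2(Q)$ when $d\ge3$, and for controls in $H^1(0,T;L^2(\Omega))$ when $d\ge5$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $m>0$ and $h:=b/a$, the inequality in (\textbf{U1}) is equivalent to
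\[
h'\ge\frac{h^2}m+\frac m4\Big(\frac{a'}a\Big)^2 .
\]
A solution of $h'\ge h^2/m$ that is nonzero somewhere blows up at a finite value of $s$, in one direction or the other. So (\textbf{U1}) holds on $\R$ only if $b\equiv0$. Part (a) now follows from Theorems \ref{thm:unique} and \ref{thm:main}. Parts (b) and (c) follow from these theorems, Theorems \ref{thm:critical} and \ref{thm:slow}, Example \ref{ex}(a), and the inclusion $H^1(0,T;L^2)\subset C([0,T];L^2)$.
\end{proof}

The obstruction is already visible on smooth controls. Let $\mathcal D_\delta$ be the set of $g\in C^\infty(\overline Q)$ that vanish near $t=0$ and satisfy $\|g\|_{L^2(Q)}<\delta$. Each such $g$ has a unique classical state $u(g)$ with $u_0=0$; see Appendix \ref{app:local}. For $\lambda>0$ and $u_d^T\in L^2(\Omega)$, consider
\[
J(g):=\frac12\|u(g)(T)-u_d^T\|_{L^2(\Omega)}^2+\frac\lambda2\|g\|_{L^2(Q)}^2 .
\]

\begin{corollary}[No convexity threshold]\label{cor:convex}
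Let $d\ge3$ and $b(s)s\ge0$. Suppose that $b\not\equiv0$ and that (\textbf{U2}) fails for $I=\R$. Then, for all $\delta>0$, $\lambda>0$ and $u_d^T\in L^2(\Omega)$, the functional $J$ is not convex on $\mathcal D_\delta$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} gives $f$ with $\|f\|_{L^2(Q)}<\delta/4$ and two strong solutions $u^1,u^2$ with $u^1(T)\ne u^2(T)$. Put $g^j_n:=\PP((1-\vartheta(nt))u^j)$. The difference $g_n^j-f$ is supported in $\{t\le2/n\}$, where it is bounded by
\[
C\big(|u^j_t|+|D^2u^j|+|\nabla u^j|^2+n|u^j|\big).
\]
The first three terms belong to $L^2(Q)$. The $L^2$ norm of the last one on this set is at most $C\|u^j_t\|_{L^2((0,2/n)\times\Omega)}$. Hence $g^j_n\to f$ in $L^2(Q)$.

The sign condition gives $\|u(g)(T)\|_{L^2}\le\sqrt T\|g\|_{L^2(Q)}$, so $J$ is bounded on $\mathcal D_\delta$. Suppose that it is convex there. It is then Lipschitz on $\mathcal D_{\delta/2}$ for the $L^2(Q)$ norm.

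Let $h\in C_c^\infty((T/2,T)\times\Omega)$ have norm less than $\delta/4$. For large $n$, the state of $g^j_n+h$ on $[T/2,T]$ does not depend on $n$; call it $u^j_h$. Since $J(g^1_n+h)-J(g_n^2+h)\to0$, we obtain
\[
\|u^1_h(T)-u_d^T\|_{L^2}^2=\|u^2_h(T)-u_d^T\|_{L^2}^2 .
\]
Differentiating at $h=0$ gives $\int\varphi^1h=\int\varphi^2h$. Here $\varphi^j\in C([T/2,T];L^2(\Omega))$ is the adjoint state, which solves $L_{u^j}^*\varphi^j=0$ with $\varphi^j=0$ on $\Sigma$ and $\varphi^j(T)=u^j(T)-u_d^T$. Thus $\varphi^1=\varphi^2$, and so $u^1(T)=u^2(T)$, a contradiction.
\end{proof}

\section{Conclusions and future perspectives}\label{sec:concl}

For controls in $L^r(Q)$ with $1\le r<(d+2)/2$, uniqueness of bounded states is decided by (\textbf{U1}) and (\textbf{U2}). When both fail, a small control, a bounded state and strong regularity do not suffice for $L^2$ controls in three dimensions. A theory based on a control-to-state map must then impose more on the controls, for instance the pointwise bounds of \cite{ML}, or more on the states.

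Some questions remain open. For controls in $H^1(0,T;L^2)$, the classification is complete when $d\le4$ and when $d\ge7$ (Remark \ref{rem:seven}). For $d=5,6$ we do not know the answer when (\textbf{U1}), (\textbf{U2}) and (\textbf{S}) all fail, as in Example \ref{ex}(b). Corollary \ref{cor:convex} rules out convexity, but does not decide whether optimal controls are unique. Finally, we have not addressed the existence of bounded states for general controls.

\appendix

\section{Proof of Theorem \ref{thm:critical}}\label{app:critical}

We use the perturbative duality argument of \cite{CDF}. Let $u_1,u_2$ be bounded solutions with the same data, and put $z:=\beta(u_1)-\beta(u_2)$. Let $a_-$ and $a_+$ be the minimum and maximum of $a$ on a compact interval containing their values. By \eqref{kirch} and the Cauchy mean value theorem,
\[
z_t-\Delta(\alpha z)=Fz,\qquad a_-\le\alpha\le a_+,\qquad|F|\le C|f| ,
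\]
with $z(0)=0$ and $\alpha z\in L^2(0,T;H^1_0)$.

Put $Q_\tau:=(0,\tau)\times\Omega$. For $h\in C_c^\infty(Q_\tau)$, let $\varphi$ solve $-\varphi_t-a_+\Delta\varphi=h$, with $\varphi(T)=0$ and $\varphi=0$ on $\Sigma$. Then $\varphi=0$ for $t\ge\tau$, and
\begin{equation}\label{dual}
\int_{Q_\tau}zh=\int_{Q_\tau}(\alpha-a_+)z\Delta\varphi+\int_{Q_\tau}Fz\varphi .
\end{equation}
For $1<q<\infty$, maximal regularity \cite[Ch.~IV, \S9]{LSU} gives $\|\varphi\|_{W^{2,1}_q}\le C\|h\|_{L^q}$, with $C$ independent of $\tau$. Let $K_q$ be the best constant in $\|a_+\Delta\varphi\|_{L^q}\le K_q\|h\|_{L^q}$. Testing with $\Delta\varphi$ shows that $K_2\le1$. By Riesz--Thorin interpolation, we can fix $q\in(1,2)$ with $\theta:=K_q(1-a_-/a_+)<1$. Define $q^*<\infty$ by $1/q^*=1/q-1/r$.

In the first case of the theorem, $W^{2,1}_q(Q)\subset L^{q^*}(Q)$, and so
\[
\|F\varphi\|_{L^q}\le C\|f\|_{L^r(Q_\tau)}\|h\|_{L^q}.
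\]
In the second case, $W^{2,q}(\Omega)\subset L^{q^*}(\Omega)$. For any $\eps>0$, $f$ is the sum of a function of norm at most $\eps$ in $L^\infty(0,T;L^r)$ and a bounded function. Since $\|\varphi\|_{L^q}\le\tau\|h\|_{L^q}$, we get
\[
\|F\varphi\|_{L^q}\le(C\eps+C_\eps\tau)\|h\|_{L^q}.
\]
In both cases $\|F\varphi\|_{L^q}\le\frac{1-\theta}2\|h\|_{L^q}$ for small $\tau$. Then \eqref{dual} gives $\|z\|_{L^{q'}(Q_\tau)}\le\frac{1+\theta}2\|z\|_{L^{q'}(Q_\tau)}$, so $z=0$ in $Q_\tau$. The same $\tau$ works from any initial time, and the argument can be repeated up to $T$. \qed

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

(a) Since $(\ell^2)'\le1/2$, we have $\ell(t)^2\le t/2$, and $\ell^2\ge\ell(t)^2/2$ on $D$. Rescale $D$ parabolically to unit size. The rescaled $\bar u$, the rescaled source and the boundary charts then have uniformly bounded derivatives of every order. In the linear case, the claim is the local Schauder estimate, in the interior and at the lateral boundary \cite[Ch.~IV, \S10]{LSU}.

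In the nonlinear case, $u=\bar u+w$ is uniformly bounded. The function $\Phi(u)$ vanishes on $\Sigma$ and solves $\Phi(u)_t-a(u)\Delta\Phi(u)=\Phi'(u)f$. The Krylov--Safonov estimate \cite[Ch.~VII]{Li} bounds a H\"older norm of $u$ in a smaller cylinder. Repeated Schauder estimates then bound all derivatives of $u$. Consequently the linear equation $\int_0^1L_{\bar u+\theta w}w\,d\theta=0$ has uniformly smooth coefficients in a smaller cylinder, and the linear estimate applies.

(b) We use the following special case of \cite[Ch.~V, Theorem 6.1]{LSU}. Under (\textbf{A1}), suppose that the source and the initial value are smooth and satisfy the compatibility conditions of orders zero and one. Then \eqref{model} has a unique classical solution on the whole time interval. The a priori bound required there comes from the maximum principle, because the term $b(u)|\nabla u|^2$ vanishes where $\nabla u=0$.

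Since $\bar u$ and $f$ vanish near $\Sigma$, the compatibility conditions are \eqref{compat}. So $w_n$ exists. The differences $w_n-w^\pm$ satisfy linear parabolic inequalities with bounded coefficients on $[t_n,T]$, whence $w^-\le w_n\le w^+$. Part (a) applies for $t\ge2t_n$ and gives compactness. \qed

\section{Proof of Theorem \ref{thm:main} when $b$ has a plateau}\label{app:plateau}

After rescaling time, we may assume that $a=1$ and $b'\ge0$ on $I$. We also assume $\sup I>0$, and that $b=b_*\ne0$ near some $s_0\in I^\circ$. Here the maximum of the difference of two solutions cannot grow. We instead prevent it from decaying, by means of a travelling wave of small amplitude and short wavelength. The mechanism is that of a travelling potential ratchet \cite{R}.

\emph{Step 1: the background.} For small $\eps>0$, put $c:=1-\sqrt{1-\eps^2}>0$ and define $\Psi$ by
\[
\Psi'(\phi)=\frac{c+\eps\cos\phi-\eps\sin\phi}{1+\eps\cos\phi},\qquad\Psi(0)=0 .
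\]
The mean of $(1+\eps\cos\phi)^{-1}$ is $(1-\eps^2)^{-1/2}$, so $\Psi'$ has mean zero. Thus $\Psi$ is periodic and $\Psi=O(\eps)$. Fix $\eps$ so that $b=b_*$ on a neighborhood, contained in $I$, of the range of $s_0+\Psi/(2b_*)$. Put
\[
\kappa:=\frac c{14},\qquad\Lambda(t):=\frac1\kappa\log\frac{e(T+1)}t,\qquad\ell(t):=\frac{\sqrt t}{\Lambda(t)} .
\]
Then $\Lambda\ge1/\kappa$ and $0<(\ell^2)'\le3\Lambda^{-2}\le1/2$, so $\ell$ is a scale. With $t_*$ and $\sigma$ as in \eqref{back}, let
\[
z:=x/\ell,\qquad\varrho:=\sqrt{1+|z|^2},\qquad\phi:=\varrho-\sigma,
\]
\[
\bar u:=\vartheta(t/t_*)\,\vartheta(|x|^2/t)\Big(s_0+\frac{\Psi(\phi)}{2b_*}\Big),\qquad f:=\PP(\bar u).
\]
On the support of $\bar u$ we have $|z|\le2\Lambda$, and $|\partial_t^i(1/\ell)|\le C_it^{-i}/\ell$. It follows that $\bar u$ is adapted to $\ell$, with constants independent of $t_*$.

\emph{Step 2: approximate solutions.} Let $\gamma>0$ be small, so that $\bar u+\gamma\in I$. Then
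\[
\PP(\bar u+\gamma)-f=(b(\bar u+\gamma)-b(\bar u))|\nabla\bar u|^2\ge0 .
\]
Apply Lemma \ref{lem:local}(b) with $w^-=0$, $w^+=\gamma$, $t_n<t_*$ and $g_n=\gamma\vartheta(|x|^2/t_n)$. We obtain solutions $0\le w_n\le\gamma$ and a limit $w$.

\emph{Step 3: a lower bound.} Let $\mathcal C:=\{t\le t_*,\ |x|^2\le t\}$. For small $\gamma$ we have $b(\bar u)=b(\bar u+w_n)=b_*$ in $\mathcal C$. There, the function
\[
h_n:=\frac{1-e^{-b_*w_n}}{1-e^{-b_*\gamma}}\in[0,1]
\]
solves the linear equation
\[
\mathcal Lh_n:=\partial_th_n-\Delta h_n+\nabla(\Psi(\phi))\cdot\nabla h_n=0,
\]
and $h_n=1$ at $t=t_n$.

Put $X:=\varrho+\eps(1+\sin\phi)$ and $\Gamma:=e^{\kappa X}$. We have $|\nabla_z\varrho|^2=1-\varrho^{-2}$ and $0\le\Delta_z\varrho\le d/\varrho$. The definition of $\Psi$ therefore gives
\[
X_\sigma-\Delta_zX+\nabla_z\Psi(\phi)\cdot\nabla_zX=c+O(1/\varrho).
\]
Also $|\nabla_zX|\le2$. In $\mathcal C$ we have $|z|\le\Lambda$, so $|\ell\ell'z\cdot\nabla_zX|\le3/\Lambda\le3\kappa$. Hence
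\[
\ell^2\mathcal L\Gamma\ge\kappa\Gamma\Big(c-\frac C\varrho-3\kappa-4\kappa\Big)=\kappa\Gamma\Big(\frac c2-\frac C\varrho\Big)\ge-C .
\]
The last inequality holds because $\Gamma$ is bounded where the bracket is negative. The constant does not depend on $t_*$.

Consequently $\underline h:=1-\sqrt t-t\Gamma$ satisfies
\[
\mathcal L\underline h\le-\frac1{2\sqrt t}+C\Lambda^2\le0\qquad\text{in }\mathcal C,
\]
provided $t_*$ is small. Moreover $\underline h\le1$. On $|x|^2=t$ we have $t\Gamma\ge te^{\kappa\Lambda}\ge1$, so $\underline h\le0$ there. The maximum principle gives $h_n\ge\underline h$ in $\mathcal C\cap\{t\ge t_n\}$. Since $\Gamma(t,0)$ is bounded, we conclude that
\begin{equation}\label{amp}
w(t,0)\to\gamma\qquad\text{as }t\to0 .
\end{equation}

\emph{Step 4: an upper bound.} In the region $|x|^2>2t$ we have $\bar u=f=0$, so $\Phi(w_n)$ solves the heat equation. It vanishes at $t=t_n$ and on $\Sigma$, and is at most $\Phi(\gamma)$ on $|x|^2=2t$. The function $e^{-|x|^2/(8t)}$ is a supersolution of the heat equation. Therefore $0\le w_n\le Ce^{-|x|^2/(8t)}$ on $[t_n,T]\times\Omega$, and the same bound holds for $w$.

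By Lemma \ref{lem:local}(a), both $u=\bar u$ and $u=\bar u+w$ satisfy
\[
|u_t|+|D^2u|+|\nabla u|^2\le C\,\frac{\Lambda^2}t\,e^{-|x|^2/(16t)} .
\]
The right side belongs to $L^r(Q)$ for all $r<(d+2)/2$. Also $u(t)\to0$ in $L^2(\Omega)$ as $t\to0$. Thus both are bounded solutions with $u_0=0$, with values in $I$ and with the stated regularity. Since
\[
|f|\le C\Lambda^2t^{-1}\mathbf 1_{\{t\le2t_*,\ |x|^2\le2t\}}
\]
with $C$ independent of $t_*$, the norm $\|f\|_{L^{r_0}(Q)}$ tends to $0$ with $t_*$.

By \eqref{amp}, different values of $\gamma$ give different solutions. Finally $\bar u(T)=0$, while $w(T)>0$ in $\Omega$ by the strong maximum principle. \qed

\end{document}
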